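# Exact rates for unconstrained bandwidth matrices in density derivative estimation with general kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a non-negative symmetric kernel and a smooth $d$-variate density, the best bandwidth matrix gives the kernel estimator of the $r$th derivative an asymptotic mean integrated squared error of order $n^{-4/(d+2r+4)}$. We find the best order of the exact error without restricting the sign, the symmetry or the vanishing moments of the kernel. The densities range over an anisotropic Sobolev ball with arbitrary axes and indices. The kernel needs only square integrable $r$th derivatives and a finite absolute moment whose order is the largest index. The worst-case order is $n^{-2/(2+\tau)}$, where $\tau$ is the smallest value of finitely many linear programs, and a canonical matrix power of $n$ attains it.

For kernels of finite type, which include those with exponential tails, we also obtain the limiting constant at each sufficiently smooth density. The classical rate then holds if and only if the leading moments satisfy a semistability condition of Hilbert–Mumford type. Unconstrained matrices can outperform diagonal ones by a power of $n$. For the usual second order kernels, $r+2$ square integrable weak derivatives are necessary and sufficient for the classical rate, and the exact optimal matrix is then unique for large $n$.

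Keywords: anisotropic smoothness, mean integrated squared error, optimal bandwidth, semistability, unconstrained bandwidth matrices.

## 1 Introduction

Modes, ridges and regions of high curvature of a multivariate density are located through its derivatives, and these are commonly estimated by differentiating a kernel density estimator. The accuracy of the estimate depends on a positive definite bandwidth matrix, which has both eigenvalues and eigenvectors to be tuned. Two basic questions are how small the mean integrated squared error (MISE) can be made, and which matrices make it that small.

Wand (1992) and Wand and Jones (1993) studied unconstrained matrices for the density itself. Chacón, Duong and Wand (2009), referred to below as CDW, treated derivatives of every order $r$. They expanded the MISE, and showed that the minimizer of its asymptotic form (AMISE) has entries $O(n^{-2/(d+2r+4)})$, with minimum $O(n^{-4/(d+2r+4)})$. These results underlie the selectors of Chacón and Duong (2013). They require a symmetric probability density with scalar covariance as the kernel, and a density with $r+2$ continuous derivatives. CDW left the weakening of these assumptions open.

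Under their assumptions all the eigenvalues of the optimal matrix have the same order, so one can find the rate by balancing two powers of a scalar. This fails in general. The eigenvalues may need different orders, and then the size of the bias depends on the eigenvectors, which may change with $n$. We show that the optimization over all matrices nevertheless reduces to finitely many linear programs, with no logarithmic loss.

Section 2 gives the optimal rate and describes the rate-optimal matrices over anisotropic Sobolev balls. Section 3 treats a single density and a kernel of finite type. It gives the limiting constant and the exact condition for the classical rate, and it recovers the theorems of CDW in a sharper form. Section 4 compares unconstrained, diagonal and scalar matrices. Section 5 works out two kernels for which the usual AMISE gives the wrong answer, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

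## 2 Kernel density derivative estimation

Fix $d\ge1$ and an integer $r\ge0$, and put $p=d+2r$. Let $\mathcal F$ be the class of symmetric positive definite $d\times d$ matrices, $\mathcal D$ its diagonal members and $\mathcal I$ its multiples of the identity. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $a\asymp b$ when $a/b$ is bounded away from zero and infinity. Derivatives are weak, $\mathsf D^{\otimes r}g$ is the vector of the $d^r$ partial derivatives of order $r$, and $W^{m,2}$ is the usual Sobolev space on $\mathbb R^d$.

Let $X_1,\dots,X_n$ be a random sample from a density $f\in W^{r,2}$. For $\mathbf H\in\mathcal F$, with symmetric square root $\mathbf H^{1/2}$, put $K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x)$ and

$$\mathrm{MISE}(\mathbf H;f)=\mathbb E\int\Big\|n^{-1}\sum_{i=1}^n\mathsf D^{\otimes r}K_{\mathbf H}(x-X_i)-\mathsf D^{\otimes r}f(x)\Big\|^2dx .$$

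With $\varphi_g(t)=\int e^{\mathrm it^Tx}g(x)dx$, define the finite measure

$$\nu_f(dt)=(2\pi)^{-d}\|t\|^{2r}|\varphi_f(t)|^2dt .$$

The assumptions of this section are as follows.

**(B1)** $K$ is a real integrable function in $W^{r,2}$ with $\int K=1$.

**(B2)** $a_1,\dots,a_d$ is a basis of $\mathbb R^d$, the numbers $s_1,\dots,s_d,R$ are positive, and $\mathcal P$ is the set of densities with
$$\int\rho^2d\nu_f\le R,\qquad \rho(t)=1+\sum_{i=1}^d|a_i^Tt|^{s_i}.$$

**(B3)** $\int\|x\|^{\bar s}|K(x)|dx<\infty$, where $\bar s=\max_is_i$.

Thus $\mathsf D^{\otimes r}f$ has $s_i$ square integrable derivatives along $a_i$. Let $\underline s=\min_is_i$, and let $b_1,\dots,b_d$ be the dual basis, so that $a_i^Tb_j=\delta_{ij}$. The smoothness available in a direction $u\neq0$ is

$$s(u)=\min\{s_i:b_i^Tu\ne0\}.$$

Write $\mu_j=\int x^{\otimes j}K(x)dx$ and

$$v(\mathbf H)=|\mathbf H|^{-1/2}\|\mathbf H^{-1}\|^r,\qquad
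\beta(\mathbf H)=\sum_{1\le j<\bar s}\big(\mu_j^T\mathbf H^{\otimes j}\mu_j\big)^{1/2}+\sum_{i=1}^d\big(b_i^T\mathbf Hb_i\big)^{s_i/2}.$$

Our first result gives the order of the error for every small matrix, however ill conditioned.

**Theorem 1.** *Under (B1)–(B3) there is $\eta>0$ such that, uniformly in $n\ge1$ and $\|\mathbf H\|\le\eta$,*
$$\sup_{f\in\mathcal P}\mathrm{MISE}(\mathbf H;f)\asymp n^{-1}v(\mathbf H)+\beta(\mathbf H)^2 .$$

To minimize this expression we assign a weight to each eigenvector. For an orthogonal matrix $\mathbf O$ with columns $o_1,\dots,o_d$ and a multi-index $\alpha$, let

$$m_\alpha(\mathbf O)=\int\prod_{l=1}^d(o_l^Tx)^{\alpha_l}K(x)dx .$$

Call a pair $(\mathbf O,w)$, with $w\in\mathbb R^d$, *admissible* if

$$w_l\,s(o_l)\ge1\ \text{ for all }l,\qquad m_\alpha(\mathbf O)=0\ \text{ whenever }0<w^T\alpha<1. \tag{1}$$

The first condition gives $w_l\ge1/\bar s$, so the second involves only moments with $|\alpha|<\bar s$. Define

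$$\ell(w)=\sum_{l=1}^dw_l+2r\max_lw_l,\qquad \tau=\tau_{\mathcal F}=\min\{\ell(w):(\mathbf O,w)\text{ is admissible}\}. \tag{2}$$

For fixed $\mathbf O$ this is a feasible linear program in the positive orthant. It depends on $\mathbf O$ only through which of the finitely many numbers $m_\alpha(\mathbf O)$ and $b_i^To_l$ vanish. So there are finitely many programs, the minimum is attained, and $\tau$ is rational when the $s_i$ are.

Define $\tau_{\mathcal D}$ by imposing $\mathbf O=\mathbf I_d$ in (2), and $\tau_{\mathcal I}$ by also requiring equal weights. Let $\mathcal E$ be the set of matrices $\boldsymbol\Lambda=\mathbf O\operatorname{diag}(w)\mathbf O^T$ formed from the pairs that attain $\tau$.

**Theorem 2.** *Suppose that (B1)–(B3) are satisfied.*

*(a) For each $\mathcal C\in\{\mathcal F,\mathcal D,\mathcal I\}$, as $n\to\infty$,*
$$\inf_{\mathbf H\in\mathcal C}\sup_{f\in\mathcal P}\mathrm{MISE}(\mathbf H;f)\asymp\sup_{f\in\mathcal P}\inf_{\mathbf H\in\mathcal C}\mathrm{MISE}(\mathbf H;f)\asymp n^{-2/(2+\tau_{\mathcal C})}.$$
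*For $\mathcal C=\mathcal F$ this order is attained by $\mathbf H_n=n^{-2\boldsymbol\Lambda/(2+\tau)}$, for every $\boldsymbol\Lambda\in\mathcal E$.*

*(b) Conversely, if $\sup_{f\in\mathcal P}\mathrm{MISE}(\mathbf H_n;f)=O(n^{-2/(2+\tau)})$, then*
$$\operatorname{dist}\Big(-\frac{2+\tau}{2\log n}\log\mathbf H_n,\ \mathcal E\Big)\to0 .$$
*If moreover $\mathcal E$ consists of one matrix, with eigenvalues $w_1\le\dots\le w_d$, then the $l$th largest eigenvalue of $\mathbf H_n$ has exact order $n^{-2w_l/(2+\tau)}$.*

Even when $\mathcal E$ has many elements, one of them is distinguished. Let $\Gamma$ be the group of orthogonal matrices $\mathbf U$ such that $K(\mathbf Ux)=K(x)$ almost everywhere and $s(\mathbf Uu)=s(u)$ for all $u\ne0$.

**Theorem 3.** *Under (B1)–(B3), exactly one $\boldsymbol\Lambda_*\in\mathcal E$ minimizes $\operatorname{tr}\boldsymbol\Lambda^2$. It commutes with every element of $\Gamma$.*

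We can also say exactly which kernels make full use of the smoothness.

**Corollary 1.** *Under (B1)–(B3), $\tau\ge\sum_i1/s_i+2r/\underline s$. Equality holds if and only if $\int\prod_i(a_i^Tx)^{\alpha_i}K(x)dx=0$ whenever $0<\sum_i\alpha_i/s_i<1$.*

We now compare these statements with earlier work. For the kernels of CDW and $s_i=2$, condition (1) says only that $w_l\ge1/2$. Then $\tau=p/2$ and $\mathcal E=\{\mathbf I_d/2\}$, which gives the orders in their Theorem 3. Singh (1979, 1987) obtained the univariate rates for higher order kernels. For $r=0$, the bound in Corollary 1 corresponds to the familiar anisotropic rate. That rate is known to be attained with coordinate axes, diagonal bandwidths and kernels built to have enough vanishing moments; see Goldenshluger and Lepski (2011). Skorski (2019) gives upper bounds on the pointwise bias for general bandwidth matrices. Theorem 2 differs in that the kernel is given and may have any moments, and its lower bound covers all of $\mathcal F$.

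Several of our ideas come from outside statistics. Testing a polynomial against weighted bases is the Hilbert–Mumford criterion of invariant theory (Mumford, Fogarty and Kirwan, 1994). Our compactness argument is modelled on the usual proof of that criterion; see Birkes (1971). The proof of Theorem 3 adapts the argument of Kempf (1978) for the uniqueness of an optimal destabilizing flag. In harmonic analysis, related quantities appear as the linear height of Ikromov and Müller (2016) and in Gressman (2019). We are not aware of an earlier use of these ideas for the MISE.

## 3 Kernels of finite type

We now fix the density. Let $Q_j(u)=\int(u^Tx)^jK(x)dx$. Say that $K$ is *of type $N$*, for a positive integer $N$, if $\int\|x\|^N|K|<\infty$ and $Q_1,\dots,Q_N$ have no common zero in $\mathbb R^d\setminus\{0\}$. The *order* of $K$ is the least $k\ge1$ with $Q_k\not\equiv0$.

Every probability density with finite variance is of type 2. Every kernel with $\int e^{\lambda\|x\|}|K|<\infty$ for some $\lambda>0$ is of some finite type. Indeed, $\varphi_K$ is then analytic on each line through the origin and tends to zero along it. So each direction has a non-zero moment, and compactness of the sphere gives a common $N$.

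In this section $\tau$, $\tau_{\mathcal C}$ and $\mathcal E$ are computed with the standard basis and $s_1=\dots=s_d=N$. For a kernel of type $N$, condition (1) is equivalent to

$$w^T\alpha\ge1\quad\text{for all }\alpha\text{ with }1\le|\alpha|\le N\text{ and }m_\alpha(\mathbf O)\ne0, \tag{3}$$

because (3) already forces $w_l\ge1/N$. So $\tau$ is a rational number that depends only on $K$ and $r$.

For $1\le M\le N$ put $\mathrm{AMISE}_M(\mathbf H)=n^{-1}V(\mathbf H)+B_M(\mathbf H)$, where

$$V(\mathbf H)=|\mathbf H|^{-1/2}\operatorname{tr}\Big\{(\mathbf H^{-1})^{\otimes r}\int\mathsf D^{\otimes r}K\,(\mathsf D^{\otimes r}K)^T\Big\},$$

$$B_M(\mathbf H)=\int\Big\|\sum_{j=1}^M\frac{(-1)^j}{j!}\big[\mathbf I_{d^r}\otimes\{\mu_j^T(\mathbf H^{1/2})^{\otimes j}\}\big]\mathsf D^{\otimes(r+j)}f(x)\Big\|^2dx .$$

For the kernels of CDW, $\mathrm{AMISE}_2$ is the expression in their Theorem 2. It is customary to stop the expansion at $M=k$. The next result shows that the type, rather than the order, determines where one may stop.

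**Theorem 4.** *Let $K$ satisfy (B1) and be of type $N$, let $f\in W^{r+N,2}$ be a density, and let $1\le M\le N$. Then*
$$\lim_{\mathbf H\to0}\ \sup_{n\ge1}\Big|\frac{\mathrm{MISE}(\mathbf H;f)}{\mathrm{AMISE}_M(\mathbf H)}-1\Big|=0$$
*if and only if $K$ is of type $M$.*

For these kernels the worst-case rate is also the rate at each smooth density.

**Theorem 5.** *Let $K$ satisfy (B1) and be of type $N$, and let $f\in W^{r,2}$ be a density.*

*(a) For $\mathcal C\in\{\mathcal F,\mathcal D,\mathcal I\}$, the sequence $n^{2/(2+\tau_{\mathcal C})}\inf_{\mathbf H\in\mathcal C}\mathrm{MISE}(\mathbf H;f)$ has a positive lower limit. It is bounded if $f\in W^{r+N,2}$.*

*(b) The conclusions of Theorem 2(b) hold whenever $\mathrm{MISE}(\mathbf H_n;f)=O(n^{-2/(2+\tau)})$.*

*(c) If $f\in W^{r+N,2}$, then for large $n$ the MISE has a minimizer $\mathbf H_{\rm MISE}$ in $\mathcal F$, and*
$$\lim_{n\to\infty}n^{2/(2+\tau)}\,\mathrm{MISE}(\mathbf H_{\rm MISE};f)=C_*:=(2+\tau)\,2^{-2/(2+\tau)}(\kappa/\tau)^{\tau/(2+\tau)},$$
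*where $\kappa=\liminf_{\mathbf H\to0}V(\mathbf H)^{2/\tau}B_N(\mathbf H)\in(0,\infty)$.*

The classical rate for a kernel of order $k$ is $n^{-2k/(p+2k)}$. The classical constant is the infimum over $\mathcal F$ of $J(\mathbf G)=V(\mathbf G)+B_k(\mathbf G)$. To decide when these are correct, consider all orthogonal $\mathbf O$ and all non-zero $z\in\mathbb R^d$ such that

$$z^T\alpha\ge0\quad\text{whenever }|\alpha|=k\text{ and }m_\alpha(\mathbf O)\neq0. \tag{4}$$

Call $K$ *semistable* if (4) always implies $\ell(z)\ge0$, and *stable* if it always implies $\ell(z)>0$. Both properties depend only on $Q_k$ and $r$.

**Theorem 6.** *Let $K$ satisfy (B1) and have order $k$ and type $N$, and let $f\in W^{r+N,2}$ be a density.*

*(a) The minimal MISE has exact order $n^{-2k/(p+2k)}$ if and only if $K$ is semistable. Otherwise it is smaller by a positive power of $n$, and the condition number of $\mathbf H_{\rm MISE}$ grows at least as fast as a positive power of $n$.*

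*(b) All rate-optimal sequences of matrices have bounded condition number if and only if $K$ is stable. In that case $C_*=\min_{\mathcal F}J$, the matrices $n^{2/(p+2k)}\mathbf H_{\rm MISE}$ stay in a compact subset of $\mathcal F$, and their limit points minimize $J$.*

When the type equals the order, we can also identify the smoothness required.

**Corollary 2.** *Let $K$ satisfy (B1) and have order $k$ and type $k$. Then $K$ is stable and, for every density $f\in W^{r,2}$,*
$$\lim_{n\to\infty}n^{2k/(p+2k)}\inf_{\mathbf H\in\mathcal F}\mathrm{MISE}(\mathbf H;f)=\begin{cases}\min_{\mathcal F}J&\text{if }f\in W^{r+k,2},\\ \infty&\text{otherwise.}\end{cases}$$
*Suppose in addition that $k=2$, $\int xx^TK=m_2\mathbf I_d$ and $f\in W^{r+2,2}$. Then $J$ has a unique minimizer $\mathbf G_0$, the matrix $\mathbf H_{\rm MISE}$ is unique for large $n$, and $n^{2/(p+4)}\mathbf H_{\rm MISE}\to\mathbf G_0$.*

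Corollary 2 covers the kernels of CDW. It concerns the exact MISE, replaces their upper orders by limits, and has a necessary and sufficient smoothness condition. For $r=0$ and scalar bandwidths, Kabgani and Lotfian (2026) obtain the AMISE expansion with weak second derivatives. For $d=1$ and $r=0$, the existence and limit behaviour of the exact optimal bandwidth are studied by Chacón, Montanero, Nogales and Pérez (2007).

In two dimensions, stability can be read off a factorization. For $r=0$ the following is Hilbert's condition for binary forms, restricted to real factors.

**Corollary 3.** *Let $d=2$ and let $K$ have order $k$. Let $m$ be the largest multiplicity of a real linear factor of $Q_k$, with $m=0$ if there is none. Then $K$ is semistable if and only if $m\le k(2r+1)/(2r+2)$, and stable if and only if this inequality is strict.*

## 4 Asymptotic relative efficiency

In the setting of CDW, the choice among $\mathcal F$, $\mathcal D$ and $\mathcal I$ affects only the constant. By Theorem 2, the worst-case accuracy of diagonal matrices with $n$ observations is reached by unconstrained ones with a sample size of order $n^{(2+\tau_{\mathcal F})/(2+\tau_{\mathcal D})}$. The asymptotic relative efficiency of $\mathcal D$ therefore vanishes exactly when $\tau_{\mathcal F}<\tau_{\mathcal D}$. Symmetry rules this out.

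**Corollary 4.** *Suppose that (B1)–(B3) are satisfied. If $\Gamma$ contains the reflections in all coordinate hyperplanes, then $\tau_{\mathcal F}=\tau_{\mathcal D}$. If $\Gamma$ leaves no proper non-zero subspace invariant, then $\tau_{\mathcal F}=\tau_{\mathcal I}$.*

Without symmetry, a gap can come from the density or from the kernel, even when the kernel is non-negative.

**Corollary 5.** *Let $K\in W^{r,2}$ be a probability density with finite variance and mean $\mu_1$.*

*(a) Let $\mu_1=0$, and let (B2) hold with $\underline s<\bar s\le2$. Suppose that no coordinate vector lies in the span of $\{a_i:s_i>\underline s\}$. Then*
$$\tau_{\mathcal F}=\sum_i1/s_i+2r/\underline s\ <\ p/\underline s=\tau_{\mathcal D}=\tau_{\mathcal I}.$$

*(b) Let $\mu_1$ have $q\ge1$ non-zero coordinates, and let $f\in W^{r+2,2}$ be a density. The infima of the MISE over $\mathcal F$, $\mathcal D$ and $\mathcal I$ have the respective exact orders*
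$$n^{-4/(d+4r+5)},\qquad n^{-4/(d+4r+4+q)},\qquad n^{-2/(d+2r+2)}.$$

Part (a) includes the normal kernel. Part (b) includes products of one-sided kernels, for which $q=d$.

## 5 Application: two bivariate fourth order kernels

Let $P$ be an even real polynomial of degree 6 with $P(0)=0$. Take $\varphi_K$ to be $e^{-\|t\|^2/2}$ times the Taylor polynomial of degree 6 of $\{1-P(t)\}e^{\|t\|^2/2}$. Then $K$ is an even polynomial times the normal density, and $1-\varphi_K(t)=P(t)+O(\|t\|^8)$. Both choices below have $d=2$, order 4 and type 6.

*A faster rate.* Let $P(t)=t_1^3t_2+t_1^6+t_2^6$. By Corollary 3, $K$ is stable for $r\ge2$, semistable but not stable for $r=1$, and not semistable for $r=0$.

Take $r=0$ and order the weights so that $w_1\ge w_2$. The proof of Corollary 3 shows that $\ell(w)<1/2$ requires $o_1=\pm(1,0)^T$. The program is then to minimize $w_1+w_2$ subject to $3w_1+w_2\ge1$ and $w_1,w_2\ge1/6$. Its only solution is $(5/18,1/6)$, so $\tau=4/9$. For every density in $W^{6,2}$, the minimal MISE is therefore asymptotic to $C_*n^{-9/11}$, whereas the classical order is $n^{-4/5}$. The eigenvalues of $\mathbf H_{\rm MISE}$ have orders $n^{-3/22}$ and $n^{-5/22}$.

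*The classical rate with a smaller constant.* Let $P(t)=t_1^2t_2^2-t_1^6-t_2^6$, let $r=0$, and let $f$ be standard normal. Now $K$ is semistable but not stable, $\tau=1/2$, and $V(\mathbf H)=|\mathbf H|^{-1/2}\int K^2$. Standard normal variables with correlation $\varrho$ satisfy $\mathbb E(Y_1^4Y_2^4)=9+72\varrho^2+24\varrho^4\ge9$. Since also $|\mathbf H|\le H_{11}H_{22}$, we get

$$|\mathbf H|^{-2}B_4(\mathbf H)\ge\int t_1^4t_2^4\,d\nu_f\qquad\text{for all }\mathbf H\in\mathcal F .$$

On the other hand, along $\mathbf H=\operatorname{diag}(h^2,h^4/\lambda)$ with $h\to0$,

$$|\mathbf H|^{-2}B_6(\mathbf H)\to\int(t_1^2t_2^2-\lambda t_1^6)^2d\nu_f ,$$

which is strictly smaller for small $\lambda>0$. Minimizing over the scale of $\mathbf G$ shows that $\inf J$ is given by the formula for $C_*$ with $\inf V^4B_4$ in place of $\kappa$. Hence $C_*<\inf J$. So stability cannot be replaced by semistability in the statement about the constant in Theorem 6(b).

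## 6 Discussion

The optimal rate is governed by the moments of the kernel in all orthonormal frames, together with the directional smoothness of the density. The order of the kernel and a single smoothness index suffice only in special cases. The setting of CDW is one of them, and Corollary 2 gives the weakest smoothness assumption for it.

Our results concern deterministic matrices, which may depend on the density or on its class. We do not construct a data-driven selector. Limiting constants are obtained only for kernels of finite type and sufficiently smooth densities. When the smallest type exceeds the order, the assumption $f\in W^{r+N,2}$ is sufficient, and we do not claim that it is necessary.

## A Appendix: Proofs

Throughout, $\mathbf S=\mathbf H^{1/2}$ and $\psi=1-\varphi_K$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$, $\mathbf H$ or $\epsilon$.

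### A.1 Proof of the results in Section 2

#### A.1.1 Proof of Theorem 1

Plancherel's identity gives the standard Fourier form of the error (Watson and Leadbetter, 1963). It reads $\mathrm{MISE}=\mathrm{IV}+\mathrm{IB}^2$, with

$$\mathrm{IB}^2(\mathbf H;f)=\int|\psi(\mathbf St)|^2d\nu_f,\qquad \mathrm{IV}(\mathbf H;f)=n^{-1}V(\mathbf H)-n^{-1}\int|\varphi_K(\mathbf St)|^2d\nu_f ,$$

$$V(\mathbf H)=(2\pi)^{-d}|\mathbf H|^{-1/2}\int(t^T\mathbf H^{-1}t)^r|\varphi_K(t)|^2dt. \tag{5}$$

If $u$ is a unit leading eigenvector of $\mathbf H^{-1}$, then $(u^Tt)^2\le t^T\mathbf H^{-1}t/\|\mathbf H^{-1}\|\le\|t\|^2$. The integral $\int(u^Tt)^{2r}|\varphi_K|^2$ is positive and continuous on the unit sphere, so $V\asymp v$ on $\mathcal F$. Since $v(\mathbf H)\ge\|\mathbf H\|^{-p/2}$ and $\varphi_K$ is bounded,

$$\mathrm{IV}(\mathbf H;f)=n^{-1}V(\mathbf H)\{1+O(\|\mathbf H\|^{p/2})\}\asymp n^{-1}v(\mathbf H)\qquad(\mathbf H\to0). \tag{6}$$

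This is uniform in $n$, and over densities for which $\nu_f(\mathbb R^d)$ is bounded.

Let $T_M(y)=-\sum_{j=1}^M\mathrm i^jQ_j(y)/j!$ be the Taylor polynomial of $\psi$. We have $Q_j(\mathbf St)=(t^{\otimes j})^T\mathbf S^{\otimes j}\mu_j$, and $\mathbf S^{\otimes j}\mu_j$ is a symmetric tensor. All norms on the polynomials of degree at most $M$ are equivalent. Hence, for any fixed non-zero finite absolutely continuous measure $\nu$ with finite moments of order $2M$,

$$\|T_M(\mathbf S\,\cdot)\|_{L^2(\nu)}\asymp\sum_{j=1}^M\|\mathbf S^{\otimes j}\mu_j\|. \tag{7}$$

Here (7) means that each side is at most a constant times the other.

In this subsection take $M=\lceil\bar s\rceil-1$. For real $y$ we have $|e^{\mathrm iy}-\sum_{j=0}^M(\mathrm iy)^j/j!|\le2|y|^{\bar s}$. So (B3) gives

$$|\psi(y)-T_M(y)|\le C\|y\|^{\bar s},\qquad y\in\mathbb R^d. \tag{8}$$

**Lemma 1.** *For all $\mathbf H\in\mathcal F$ and $f\in\mathcal P$, $\mathrm{IB}(\mathbf H;f)\le C\beta(\mathbf H)$.*

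*Proof.* Write $\beta=\beta(\mathbf H)$ and $\rho=\rho(t)$. It is enough to show that $|\psi(\mathbf St)|\le C\beta\rho$. If $\beta\rho\ge1$, this holds because $\psi$ is bounded.

Suppose that $\beta\rho<1$, and write $t=\sum_iy_ib_i$ with $y_i=a_i^Tt$. Then $|y_i|\le\rho^{1/s_i}$ and

$$\|y_i\mathbf Sb_i\|\le(\beta\rho)^{1/s_i}\le(\beta\rho)^{1/\bar s}.$$

So the remainder (8) at $\mathbf St$ is at most $C\beta\rho$. The polynomial $T_M(\mathbf St)$ is a fixed linear combination of the terms

$$y^\alpha\int\prod_i(x^T\mathbf Sb_i)^{\alpha_i}K(x)dx,\qquad1\le|\alpha|\le M .$$

If $\sum_i\alpha_i/s_i\ge1$, such a term is bounded by $C(\beta\rho)^{\sum_i\alpha_i/s_i}\le C\beta\rho$. Otherwise $|y^\alpha|\le\rho$. The integral is the inner product of $\mathbf S^{\otimes|\alpha|}\mu_{|\alpha|}$ with a fixed Kronecker product of the $b_i$, so it is bounded by $C\beta$. □

**Lemma 2.** *There are $c_0,C_0,\epsilon_0>0$ and densities $f_\epsilon\in\mathcal P$, $0<\epsilon\le\epsilon_0$, such that for every $\mathbf H\in\mathcal F$,*
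$$\mathrm{IB}(\mathbf H;f_\epsilon)\le c_0\epsilon\quad\Longrightarrow\quad\beta(\mathbf H)\le C_0\epsilon .$$

*Proof.* Let $g$ be a density whose characteristic function is supported in the ball of radius $\delta\le1$. A dilated product of Fejér densities will do. Put $\xi_i=\epsilon^{-1/s_i}b_i$ and

$$f_\epsilon(x)=g(x)\Big\{1+\epsilon\sum_{i=1}^d\|\xi_i\|^{-r}\cos(\xi_i^Tx)\Big\}.$$

For small $\epsilon$ the unit balls about $0,\pm\xi_1,\dots,\pm\xi_d$ are disjoint, and $f_\epsilon$ is a density. Its characteristic function equals $\varphi_g$ on the first ball and $\frac12\epsilon\|\xi_i\|^{-r}\varphi_g(t\mp\xi_i)$ on the ball about $\pm\xi_i$, and it vanishes elsewhere. On the ball about $\pm\xi_i$ we have $\|t\|\asymp\|\xi_i\|$ and $\rho(t)\le C/\epsilon$. Thus $\int\rho^2d\nu_{f_\epsilon}\le C\delta^d$, with $C$ independent of $\delta$. Fix $\delta$ so that this is at most $R$.

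By the Riemann–Lebesgue lemma there is $L$ such that $|\psi(y)|\ge1/2$ for $\|y\|\ge L$. Suppose that $\|\mathbf S\xi_i\|\ge L$ for some $i$. For every $y$, at least one of $\mathbf S(\xi_i+y)$ and $\mathbf S(\xi_i-y)$ then has norm at least $L$. As $|\varphi_g|$ is even, it follows that $\mathrm{IB}(\mathbf H;f_\epsilon)\ge2c_0\epsilon$ for a constant $c_0>0$.

Therefore $\mathrm{IB}\le c_0\epsilon$ implies $\|\mathbf Sb_i\|\le L\epsilon^{1/s_i}$ for all $i$. This bounds the second sum in $\beta$ by $C\epsilon$, and gives $\|\mathbf S\|^{\bar s}\le C\epsilon$. The measure $\nu_g$ has compact support and $\nu_g\le\nu_{f_\epsilon}$, so (8) gives

$$\|T_M(\mathbf S\,\cdot)\|_{L^2(\nu_g)}\le\mathrm{IB}(\mathbf H;f_\epsilon)+C\|\mathbf S\|^{\bar s}\le C\epsilon .$$

By (7), the first sum in $\beta$ is also at most $C\epsilon$. □

*Proof of Theorem 1.* For small $\mathbf H$, apply Lemma 2 with $\epsilon=\beta(\mathbf H)/(2C_0)$. Its conclusion fails, so $\mathrm{IB}(\mathbf H;f_\epsilon)>c_0\epsilon$. Combine this with Lemma 1 and (6). □

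#### A.1.2 Proof of Theorem 2

If $\mathbf S=\mathbf O\operatorname{diag}(h)\mathbf O^T$, then

$$\|\mathbf S^{\otimes j}\mu_j\|^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,m_\alpha(\mathbf O)^2h^{2\alpha},\qquad\|\mathbf Sb_i\|^2=\sum_{l=1}^d(b_i^To_l)^2h_l^2. \tag{9}$$

Let $(\mathbf O,w)$ be admissible, and take $h_l=\epsilon^{w_l}$ with $0<\epsilon\le1$. If $m_\alpha(\mathbf O)\ne0$ and $\alpha\ne0$, then $w^T\alpha\ge1$. If $b_i^To_l\ne0$, then $w_ls_i\ge1$. So (9) gives

$$\beta(\mathbf H)\le C\epsilon,\qquad v(\mathbf H)=\epsilon^{-\ell(w)}. \tag{10}$$

The next lemma shows that letting the eigenvectors move cannot improve on (10).

**Lemma 3.** *Let $\epsilon_n\to0$, and let $\mathbf H_n\in\mathcal C$ satisfy $\beta(\mathbf H_n)=O(\epsilon_n)$. Then $\liminf\epsilon_n^{\tau_{\mathcal C}}v(\mathbf H_n)>0$.*

*If also $v(\mathbf H_n)=O(\epsilon_n^{-\tau})$, then $\operatorname{dist}(\log\mathbf H_n/(2\log\epsilon_n),\mathcal E)\to0$. If in addition $\mathcal E=\{\boldsymbol\Lambda\}$, the ordered eigenvalues of $\mathbf H_n$ are within constant factors of those of $\epsilon_n^{2\boldsymbol\Lambda}$.*

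*Proof.* For each assertion it suffices to show that every subsequence has a further subsequence along which it holds. Write $\mathbf S_n=\mathbf O_n\operatorname{diag}(h_n)\mathbf O_n^T$, with $\mathbf O_n=\mathbf I_d$ if $\mathcal C$ is $\mathcal D$ or $\mathcal I$. By compactness we may assume that $\mathbf O_n\to\mathbf O$.

The coefficients in (9) are continuous in the frame. Those that are non-zero at $\mathbf O$ are therefore bounded away from zero at $\mathbf O_n$ for large $n$. Hence there is $A$ such that, for large $n$,

$$h_{nl}^{s(o_l)}\le A\epsilon_n\ \text{ for all }l,\qquad h_n^\alpha\le A\epsilon_n\ \text{ if }1\le|\alpha|<\bar s\text{ and }m_\alpha(\mathbf O)\ne0 .$$

Once $A\epsilon_n<1$, define $w_n$ by $h_{nl}=(A\epsilon_n)^{w_{nl}}$. The inequalities say that $(\mathbf O,w_n)$ is admissible, where $\mathbf O$ is the limiting frame. The weights are equal if $\mathcal C=\mathcal I$. So

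$$v(\mathbf H_n)=(A\epsilon_n)^{-\ell(w_n)}\ge(A\epsilon_n)^{-\tau_{\mathcal C}},$$

which is the first assertion.

If $v(\mathbf H_n)=O(\epsilon_n^{-\tau})$, the same identity gives $\tau\le\ell(w_n)\le\tau+O(1/|\log\epsilon_n|)$. The $w_n$ are then bounded. Along a subsequence they converge to some $w^*$ with $(\mathbf O,w^*)$ admissible and $\ell(w^*)=\tau$. The second assertion follows from

$$\log\mathbf H_n=2\log(A\epsilon_n)\,\mathbf O_n\operatorname{diag}(w_n)\mathbf O_n^T .$$

If $\mathcal E$ has one element, $w^*$ is the only minimizer of $\ell$ on the polyhedron of weights admissible with $\mathbf O$. As $\ell$ is convex and piecewise linear, its directional derivative at $w^*$ is positive in every feasible unit direction. It is continuous in the direction, and these directions form a compact set. By convexity, $\ell(w)-\tau\ge c\|w-w^*\|$ on the polyhedron. Therefore $w_n-w^*=O(1/|\log\epsilon_n|)$ and $h_{nl}\asymp\epsilon_n^{w_l^*}$. □

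*Proof of Theorem 2.* Put $\epsilon_n=n^{-1/(2+\tau_{\mathcal C})}$, so that $n^{-1}\epsilon_n^{-\tau_{\mathcal C}}=\epsilon_n^2$. Theorem 1 and (10) give the upper bound for $\inf\sup$, and show that the stated matrices attain it.

Since $\sup\inf\le\inf\sup$, it remains for (a) to bound $\sup\inf$ from below. If that bound failed, there would be $\mathbf H_n\in\mathcal C$ with $\mathrm{MISE}(\mathbf H_n;f_{\epsilon_n})=o(\epsilon_n^2)$ along a subsequence. Lemma 2 would give $\beta(\mathbf H_n)=O(\epsilon_n)$, and in particular $\mathbf H_n\to0$. Lemma 3 and (6) would then give $\mathrm{IV}\ge c\epsilon_n^2$, a contradiction.

For (b), apply Lemma 2 with $\epsilon$ a large constant multiple of $\epsilon_n$. This gives $\beta(\mathbf H_n)=O(\epsilon_n)$. Then (6) gives $v(\mathbf H_n)=O(\epsilon_n^{-\tau})$, and Lemma 3 applies. □

#### A.1.3 Proof of Theorem 3

Condition (1) makes sense for any basis $u_1,\dots,u_d$, orthonormal or not. To such a basis and positive weights $w$ attach the *weight function*

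$$\omega\Big(\sum_ly_lu_l\Big)=\max\{w_l:y_l\ne0\}$$

on non-zero vectors. The subspaces $E_\lambda=\{u:\omega(u)\le\lambda\}\cup\{0\}$ form a chain. Their dimensions determine the weights up to order.

Condition (1) is equivalent to

$$\omega(u)s(u)\ge1\ \text{ for all }u\ne0,\qquad\int\prod_{i=1}^j(x_i^Tx)K(x)dx=0\ \text{ if }j\ge1\text{ and }\sum_{i=1}^j\omega(x_i)<1, \tag{11}$$

where $x_1,\dots,x_j$ are arbitrary non-zero vectors. Indeed, (1) is (11) restricted to basis vectors. Conversely, $s(\sum_ly_lu_l)\ge\min\{s(u_l):y_l\ne0\}$ gives the first part of (11). Expanding each $x_i$ in the basis gives the second.

Thus admissibility depends only on $\omega$. Gram–Schmidt orthogonalization in order of increasing weight represents every $\omega$ by an orthonormal basis. The resulting matrix $\boldsymbol\Lambda$ and the function $\omega$ determine each other, because $E_\lambda$ is the sum of the eigenspaces of $\boldsymbol\Lambda$ with eigenvalue at most $\lambda$.

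The set of admissible pairs $(\mathbf O,w)$ is closed, since $s(\cdot)$ is upper semicontinuous and the $m_\alpha$ are continuous. So $\mathcal E$ is compact, and $\operatorname{tr}\boldsymbol\Lambda^2=\|w\|^2$ attains its minimum on $\mathcal E$.

Let $\omega$ and $\omega'$ correspond to two minimizers. For any two chains of subspaces of $\mathbb R^d$ there is a basis such that every member of either chain is spanned by part of it. This is the Bruhat decomposition. So $\omega$ and $\omega'$ are represented in one basis, by weights $w$ and $w'$.

In a fixed basis the admissible weights form a convex set, and $\ell$ is convex. Hence $(w+w')/2$ is admissible and has $\ell\le\tau$, so it defines an element of $\mathcal E$. Its norm is smaller than $\|w\|=\|w'\|$ unless $w=w'$. This proves uniqueness.

For $\mathbf U\in\Gamma$ we have $m_\alpha(\mathbf{UO})=m_\alpha(\mathbf O)$ and $s(\mathbf Uo_l)=s(o_l)$. Thus $\mathbf U\boldsymbol\Lambda_*\mathbf U^T$ is also a minimizer, and so it equals $\boldsymbol\Lambda_*$. □

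#### A.1.4 Proof of Corollary 1

The function $\omega_0=1/s(\cdot)$ is the weight function of the basis $(a_i)$ with weights $1/s_i$. By (11), every admissible $\omega$ satisfies $\omega\ge\omega_0$. So each subspace $E_\lambda$ of $\omega$ lies in the corresponding subspace of $\omega_0$. The ordered weights of $\omega$ therefore dominate those of $\omega_0$, which gives the inequality.

Equality of the values of $\ell$ forces equal ordered weights. The nested subspaces then have equal dimensions, so $\omega=\omega_0$. Hence equality holds if and only if $\omega_0$ is admissible. In the basis $(a_i)$, this is the stated moment condition. □

### A.2 Proof of the results in Section 3

#### A.2.1 Proof of Theorem 4

Below, $\varpi$ denotes a bounded non-decreasing function with $\varpi(0+)=0$, which may change between uses. If $\int\|x\|^M|K|<\infty$, Taylor's theorem gives

$$|\psi(y)-T_M(y)|\le\|y\|^M\varpi(\|y\|). \tag{12}$$

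Suppose that $K$ is of type $M$ and $\|\mathbf S\|\le1$. Let $u$ be a unit leading eigenvector of $\mathbf S$. By compactness of the sphere,

$$\sum_{j=1}^M\|\mathbf S^{\otimes j}\mu_j\|\ge\sum_{j=1}^M\|\mathbf S\|^j|Q_j(u)|\ge c\|\mathbf S\|^M. \tag{13}$$

**Lemma 4.** *Let $K$ be of type $N$ and let $f\in W^{r,2}$ be a density.*

*(i) For each $\eta>0$, the integral $\int|\psi(\mathbf St)|^2d\nu_f$ is bounded away from zero over positive semidefinite $\mathbf S$ with $\|\mathbf S\|\ge\eta$.*

*(ii) For small $\mathbf H$, $\mathrm{IB}(\mathbf H;f)\ge c\beta(\mathbf H)$.*

*Proof.* (i) The integral is continuous in $\mathbf S$. Suppose that it vanishes at some $\mathbf S\ne0$. Since $\varphi_f\ne0$ near the origin, $\psi$ then vanishes on a segment through the origin. This contradicts the type condition.

If $\|\mathbf S_n\|\to\infty$, pass to a subsequence along which leading eigenvectors converge. Then $\|\mathbf S_nt\|\to\infty$ for almost all $t$, and the integral tends to $\nu_f(\mathbb R^d)>0$.

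(ii) Let $\nu$ be the restriction of $\nu_f$ to the unit ball. By (7), (12) and (13), for small $\mathbf H$,

$$\mathrm{IB}\ge\|T_N(\mathbf S\,\cdot)\|_{L^2(\nu)}-o(\|\mathbf S\|^N)\ge c\Big\{\sum_{j=1}^N\|\mathbf S^{\otimes j}\mu_j\|+\|\mathbf S\|^N\Big\}\ge c\beta(\mathbf H).\qquad\square$$

*Proof of Theorem 4.* By Plancherel's identity, $B_M(\mathbf H)=\int|T_M(\mathbf St)|^2d\nu_f$. By (12) and dominated convergence, $|\mathrm{IB}-B_M^{1/2}|=o(\|\mathbf S\|^M)$. If $K$ is of type $M$, then $B_M^{1/2}\ge c\|\mathbf S\|^M$ by (7) and (13). So $\mathrm{IB}^2/B_M\to1$ as $\mathbf H\to0$. Together with (6), this proves sufficiency.

If $K$ is not of type $M$, let $u$ be a unit common zero of $Q_1,\dots,Q_M$. Fix any $h>0$ and take $\mathbf S=h\,uu^T+\eta\mathbf I_d$. As $\eta\to0$ we have $B_M\to0$, whereas $\mathrm{IB}^2$ stays away from zero by Lemma 4(i). Taking $\eta$ small and then $n$ large makes $\mathrm{MISE}/\mathrm{AMISE}_M$ arbitrarily large. □

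#### A.2.2 Proof of Theorem 5

Put $\epsilon_n=n^{-1/(2+\tau_{\mathcal C})}$. Suppose that $\mathbf H_n\in\mathcal C$ and $\mathrm{MISE}(\mathbf H_n;f)=O(\epsilon_n^2)$, possibly only along a subsequence. Lemma 4 gives $\mathbf H_n\to0$ and $\beta(\mathbf H_n)=O(\epsilon_n)$. Lemma 3 and (6) now give the lower bound in (a), and also (b). A density in $W^{r+N,2}$ belongs to $\mathcal P$ for some $R$, so Theorem 2 gives the upper bound in (a).

We turn to (c). The infimum of the MISE tends to zero. By Lemma 4(i), for large $n$ it equals the infimum over $\|\mathbf S\|\le1$. On that set the MISE is continuous, and it tends to infinity as $\mathbf S$ approaches a singular matrix. So $\mathbf H_{\rm MISE}$ exists, and by Lemma 4(i) it tends to zero.

For $x>0$ let

$$\Phi(x)=\inf\{xV(\mathbf S^2)+B_N(\mathbf S^2):\mathbf S\in\mathcal F,\ \|\mathbf S\|\le1\}.$$

This is positive and tends to zero as $x\to0$. Since $B_N\ge c\|\mathbf S\|^{2N}$, matrices that attain the infimum within a bounded factor tend to zero as well. Theorem 4 therefore gives $\mathrm{MISE}(\mathbf H_{\rm MISE};f)/\Phi(1/n)\to1$.

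We use two standard facts (Bochnak, Coste and Roy, 1998; van den Dries and Miller, 1996). First, a finite infimum of a semialgebraic function over some of its variables is semialgebraic in the others. Second, a positive semialgebraic function on an interval $(0,\eta)$ is asymptotic to $Cx^\theta$ as $x\to0$, for some $C>0$ and some rational $\theta$.

In the entries of $\mathbf S$, the function $V(\mathbf S^2)$ is rational and $B_N(\mathbf S^2)$ is a polynomial. So both facts apply to $\Phi$, and (a) forces $\theta=2/(2+\tau)$. Thus the limit in (c) exists and lies in $(0,\infty)$.

To identify it, put $\gamma=\theta^{-\theta}(1-\theta)^{-(1-\theta)}$. The weighted arithmetic–geometric mean inequality gives

$$n^{-1}V+B_N\ge\gamma\,n^{-\theta}\big(V^{2/\tau}B_N\big)^{1-\theta}, \tag{14}$$

with equality when $n=\tau V/(2B_N)$. Applying (14) at $\mathbf H_{\rm MISE}$ shows that the limit is at least $\gamma\kappa^{1-\theta}$.

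Conversely, take $\mathbf H_j\to0$ along which $V^{2/\tau}B_N\to\kappa$. Put $n_j=\lceil\tau V(\mathbf H_j)/\{2B_N(\mathbf H_j)\}\rceil$, which tends to infinity. At $(n_j,\mathbf H_j)$ the ratio of the two sides of (14) tends to one. By Theorem 4, the limit is at most $\gamma\kappa^{1-\theta}$. This number equals $C_*$. □

#### A.2.3 Proof of Theorem 6

Let $\mathbf 1$ be the vector of ones. The weights $\mathbf 1/k$ are admissible in every frame, and no smaller multiple of $\mathbf 1$ is admissible. For $\eta>0$,

$$\ell(\mathbf 1/k+\eta z)=p/k+\eta\,\ell(z).$$

If $(\mathbf O,w)$ satisfies (3), then $z=w-\mathbf 1/k$ satisfies (4). Conversely, if $z$ satisfies (4), then $\mathbf 1/k+\eta z$ satisfies (3) for small $\eta>0$. This is because the finitely many constraints with $|\alpha|>k$ are strict at $\mathbf 1/k$. Hence $\tau\le p/k$, with equality if and only if $K$ is semistable. Likewise, $\mathcal E=\{\mathbf I_d/k\}$ if and only if $K$ is stable.

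Theorem 5(a) now gives the statements about rates in (a). If $\tau<p/k$, the compact set $\mathcal E$ contains no scalar matrix. The gap between the extreme eigenvalues is then bounded below on $\mathcal E$, and Theorem 5(b) gives the growth of the condition number.

If $K$ is not stable, $\mathcal E$ contains a non-scalar $\boldsymbol\Lambda$. The sequence $n^{-2\boldsymbol\Lambda/(2+\tau)}$ is rate-optimal and has unbounded condition number.

If $K$ is stable, put $h=n^{-1/(p+2k)}$. By Theorem 5(b), all the eigenvalues of a rate-optimal sequence have exact order $h^2$. Uniformly on compact subsets of $\mathcal F$ we have $B_N(h^2\mathbf G)=h^{2k}\{B_k(\mathbf G)+O(h)\}$. So Theorem 4 gives

$$J_n(\mathbf G):=h^{-2k}\,\mathrm{MISE}(h^2\mathbf G;f)\to J(\mathbf G)$$

uniformly on such sets. The minimizers of $J_n$ stay in a compact subset of $\mathcal F$, so the rest of (b) follows. □

#### A.2.4 Proof of Corollary 2

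Here $Q_k(o_l)\ne0$ for every $l$ and every frame. So (4) forces $z_l\ge0$ for all $l$, and $K$ is stable. For $f\in W^{r+k,2}$, Theorem 6(b) gives the limit.

Now let $f\in W^{r,2}$, and suppose that $J_n(\mathbf G_n)$ is bounded along a subsequence. The argument for Theorem 5(b) applies to subsequences, so we may assume that $\mathbf G_n\to\mathbf G\in\mathcal F$. For each $t$,

$$h^{-k}|\psi(h\mathbf G_n^{1/2}t)|\to|Q_k(\mathbf G^{1/2}t)|/k!\ \ge c\|t\|^k .$$

Fatou's lemma gives $\int\|t\|^{2k}d\nu_f<\infty$, that is, $f\in W^{r+k,2}$. This proves the first assertion.

Under the additional assumptions,

$$J(\mathbf G)=V(\mathbf G)+\tfrac14m_2^2\int(t^T\mathbf Gt)^2d\nu_f .$$

The second term is a positive definite quadratic form on the symmetric matrices. For $t\ne0$, the function $1/(t^T\mathbf G^{-1}t)=\min\{y^T\mathbf Gy:t^Ty=1\}$ is positive and concave in $\mathbf G$. So $t^T\mathbf G^{-1}t$ is log-convex, as is $|\mathbf G|^{-1/2}$. By (5), $V$ is convex. Thus $J$ has a positive definite Hessian and a unique minimizer $\mathbf G_0$. By Theorem 6(b), every choice of minimizers of $J_n$ converges to $\mathbf G_0$.

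It remains to show that $J_n$ is strictly convex on a fixed neighbourhood of $\mathbf G_0$ for large $n$. With $\chi_h(y)=h^{-2}\psi(hy)$,

$$J_n(\mathbf G)=V(\mathbf G)+\int|\chi_h(\mathbf G^{1/2}t)|^2d\nu_f-h^p\int|\varphi_K(h\mathbf G^{1/2}t)|^2d\nu_f .$$

The function $\psi$ has bounded continuous second derivatives. At the origin it vanishes with its gradient and has Hessian $m_2\mathbf I_d$. So for $j=0,1,2$, the $j$th derivatives of $\chi_h(y)-m_2\|y\|^2/2$ are bounded by $\|y\|^{2-j}\varpi(h\|y\|)$.

Fix a compact convex neighbourhood of $\mathbf G_0$ in $\mathcal F$. On it, the derivatives in $\mathbf G$ of order at most two of

$$|\chi_h(\mathbf G^{1/2}t)|^2-m_2^2(t^T\mathbf Gt)^2/4$$

are bounded by $C\|t\|^4\varpi(Ch\|t\|)$. Those of the last term of $J_n$ are $O(h^p)$. By dominated convergence, the Hessian of $J_n$ converges uniformly to that of $J$ on this neighbourhood. □

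#### A.2.5 Proof of Corollary 3

Order the frame so that $z_1\ge z_2$, and put $\Delta=z_1-z_2$. Let $m'$ be the multiplicity of $o_1^Tt$ as a factor of $Q_k(t)$. This is the least $\alpha_1$ among the $\alpha$ with $|\alpha|=k$ and $m_\alpha(\mathbf O)\ne0$. So (4) is equivalent to $z_2\ge-m'\Delta/k$. Under this condition,

$$\ell(z)=(2r+2)z_2+(2r+1)\Delta\ge\Delta\{2r+1-(2r+2)m'/k\},$$

and equality is possible for each $\Delta>0$. If $\Delta=0$ and $z\ne0$, then $z_2>0$ and $\ell(z)>0$. The largest value of $m'$ over all frames is $m$, which gives both assertions. □

### A.3 Proof of the results in Section 4

#### A.3.1 Proof of Corollary 4

By Theorem 3, $\boldsymbol\Lambda_*$ commutes with $\Gamma$. In the first case it is therefore diagonal. In the second its eigenspaces are invariant under $\Gamma$, so it is scalar. By (11), admissibility depends only on $\boldsymbol\Lambda_*$, so in both cases we may take $\mathbf O=\mathbf I_d$. □

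#### A.3.2 Proof of Corollary 5

(a) Since $\bar s\le2$, the moment conditions in (1) and in Corollary 1 involve only first moments, which vanish. Corollary 1 gives $\tau_{\mathcal F}$. Every coordinate vector has smoothness $\underline s$. So for $\mathbf O=\mathbf I_d$ the constraints are $w_l\ge1/\underline s$, and $\tau_{\mathcal D}=\tau_{\mathcal I}=p/\underline s$.

(b) The kernel is of type 2. Condition (3) says that $w_l\ge1/2$ for all $l$, and that $w_l\ge1$ when $o_l^T\mu_1\ne0$. If there are $q'\ge1$ indices of the latter kind, the least value of $\ell$ is $(d+q')/2+2r$. We can arrange $q'=1$ in $\mathcal F$, whereas $q'=q$ in $\mathcal D$. In $\mathcal I$ all the weights are at least one, so $\tau_{\mathcal I}=p$. Theorem 5(a) gives the three rates. □
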